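# The Kronecker lemma for mixed arrays in weakly compactly generated Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zagrodny's form of the Kronecker lemma mixes, entry by entry, an array with null columns and a bounded sequence of functionals so as to obtain a weak\* null sequence. We ask which weakly compactly generated (WCG) spaces have a Markushevich basis for which this is always possible. All separable spaces and all Asplund WCG spaces do, but some WCG space with a 1-norming Markushevich basis does not. The least bound on the relative size of the correction that can be achieved under every equivalent norm of a WCG space is 1, 3 or ∞, and the three classes of spaces are identified. An application to the weak\* approximation of subgradients is given.

**Keywords:** Kronecker's lemma, weak\* convergence, subdifferentials, Markushevich bases, Asplund spaces, weakly compactly generated Banach spaces.

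## 1. Introduction

Zagrodny (2007) proved a theorem on the weak\* approximation of subgradients in WCG spaces. By applying it to the space of convergent series he obtained an extension of the Kronecker lemma (Corollary 1 there), and he pointed to the possibility of much more general results of this kind. His theorem is valid in every WCG space, so it is natural to ask whether the same is true of its corollary.

Let $\{e_i,e_i^*\}_{i\in I}$ be a Markushevich basis (M-basis) of a WCG space $E$. We call it a *Kronecker system* if, for every bounded sequence $\{b_n\}\subset E^*$ and all reals $a_{in}$ with $\lim_n a_{in}=0$ for each $i$, there are $\lambda_{in}\in[0,1]$ and $c_n\in E^*$ such that

$$c_n(e_i)=\lambda_{in}a_{in}+(1-\lambda_{in})b_n(e_i)\quad\text{for all } i,n,\qquad c_n\stackrel{weak^*}{\longrightarrow}0. \tag{1}$$

It is *$L$-Kronecker* if in addition one can always have

$$\limsup_n\|c_n-b_n\|\le L\limsup_n\|b_n\|. \tag{2}$$

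Constant sequences show that $L\ge1$. Zagrodny's corollary is (1) for triangular arrays and the unit vectors of the space of convergent series. Its assumptions say exactly that $\{b_n\}$ is bounded and that the columns of $(a_{in})$ tend to zero.

For a Schauder basis one can take $\lambda_{in}=1$ on a slowly growing initial segment and $\lambda_{in}=0$ elsewhere. Here we show that no approximation property is needed: every separable space and every Asplund WCG space has a 1-Kronecker system. No other WCG space has one under every equivalent norm. The best constant for the other WCG spaces is 3 if the space is the direct sum of a separable and an Asplund space, and ∞ otherwise. We also construct a WCG space with a 1-norming M-basis and no Kronecker system.

The closest earlier results concern M-bases. Terenzi proved that a norming M-basis of a separable space has a strong block perturbation, see Terenzi (1994) and Vershynin (2000). Our separable construction uses Terenzi's idea, in the form of Vershynin's flattened perturbations. Terenzi (1998) also obtained expansions of vectors with brackets and permutations, and expansions of this type suffice for our purpose in separable reflexive spaces. In general we need weak\* approximations of all functionals with control of the norm.

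In the negative direction, Hájek (2019) found a WCG space with no norming M-basis. Renormings of particular spaces that exclude 1-norming M-bases were known earlier, see Hájek et al. (2008) and Hájek and Russo (2024). Our lower estimates are in the spirit of these examples. They determine the best norming constant over all renormings of any WCG space, while our last construction exhibits an obstruction that persists when a 1-norming M-basis exists.

## 2. Preliminaries

Throughout, $E\ne\{0\}$ is a real WCG space, $B_X$ is the closed unit ball of $X$, and $t^\pm:=\max\{\pm t,0\}$. A space is *Asplund* if its separable subspaces have separable duals. Quotients of Asplund spaces are Asplund. The first $k$ terms of a sequence $\tau$ form the sequence $\tau|k$.

An *M-basis* is a biorthogonal system $\{e_i,e_i^*\}_{i\in I}$ such that the $e_i$ span a dense subspace and $Y:=\operatorname{span}\{e_i^*\}$ is weak\* dense. It is *$r$-norming*, $r\ge1$, if $\|x\|\le r\sup_{y\in B_Y}y(x)$ for all $x$, and *shrinking* if $Y$ is norm dense. A *block perturbation* is a biorthogonal system obtained by partitioning $I$ into finite sets and preserving, on each set, the span of the vectors and the span of the functionals.

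We use the following facts, see Amir and Lindenstrauss (1968) and Hájek et al. (2008).

- A WCG space has an M-basis, and each of its separable subspaces lies in the separable range of a norm one projection.
- Weak\* sequentially closed subsets of its dual ball are weak\* closed.
- A separable space has a 1-norming M-basis, and an Asplund WCG space has a shrinking one.

Every M-basis of $E$ has the following three properties.

**P1:** *Only countably many $e_i^*$ are nonzero on a given separable subspace.* Indeed, the subspace lies in the closed span of countably many $e_i$.

**P2:** *The support $\{i\mid b(e_i)\neq0\}$ of each $b\in E^*$ is countable.* Indeed, the countably supported functionals form a weak\* sequentially closed subspace containing $Y$, and the Krein–Šmulian theorem applies.

**P3:** *If the basis is $r$-norming, then every infinite subset of $I$ lies in a set $J$ of the same cardinality whose coordinate projection $P_J$ has norm at most $r$.* For finite $F\subset I$, choose a countable $F^\#\subset I$ such that the elements of $B_Y$ supported in $F^\#$ suffice to $r$-norm $\operatorname{span}\{e_i\}_{i\in F}$, with $\emptyset^\#=\emptyset$. Call $J$ *saturated* if $F^\#\subset J$ for all finite $F\subset J$. For such $J$ and finitely supported $x$, the vector $P_Jx$ is $r$-normed by functionals $y\in B_Y$ with $y(P_Jx)=y(x)$. Hence $\|P_J\|\le r$.

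For finite $F\subset I$, let $\Lambda(F)$ be the set of finitely supported $\lambda:I\to[0,1]$ equal to 1 on $F$. For any finitely supported $\lambda$ put

$$\lambda b:=\sum_i\lambda_i\,b(e_i)\,e_i^*.$$

We shall need the following form of Theorem 1 of Stegall (1975). The symbol $[s\prec t]$ equals 1 if $s$ is an initial segment of $t$, and 0 otherwise.

**Theorem 1** *Let $X$ be a separable Banach space with nonseparable dual, and let $\epsilon>0$. There are $x_t^*\in B_{X^*}$, $t\in\{0,1\}^{\mathbb N}$, and $v_s\in(1+\epsilon)B_X$, indexed by the finite 0–1 sequences, such that*

$$\sum_s\sup_t\big|x_t^*(v_s)-[s\prec t]\big|<\epsilon .$$

Finally, let $f$ be convex and lower semicontinuous with $f(0)=0$. If $f+M\|\cdot\|+\epsilon\ge0$, the Hahn–Banach theorem gives a functional $b$ with $\|b\|\le M$ and $f\ge b-\epsilon$. If $f\ge c-\epsilon$ with $c\in E^*$, the Brøndsted–Rockafellar theorem gives $x^*\in\partial f(x)$ with $\|x\|\le\sqrt\epsilon$ and $\|x^*-c\|\le\sqrt\epsilon$, see Phelps (1993).

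## 3. Results

We first reduce (1) and (2) to an inequality for numerical series. We speak of *finite rows* when $b_n\in Y$ and $\{i\mid a_{in}\ne0\}$ is finite for every $n$.

**Theorem 2** *For an M-basis of a WCG space $E$ and $L\ge1$, the following are equivalent:*

**a:** *the basis is $L$-Kronecker;*

**b:** *$\inf_{\lambda\in\Lambda(F)}\|\lambda b\|\le L\|b\|$ for all $b\in E^*$ and all finite $F\subset I$;*

**c:** *if $b\in B_{E^*}$, $\xi\in B_{E^{**}}$, $t_i:=b(e_i)\xi(e_i^*)$ and $\sum_i t_i^-<\infty$, then $\sum_it_i\le L$.*

*These conditions imply that the basis is $L$-norming. They hold for some $L$ if the basis is a Kronecker system, and also if it is norming and (1) can be achieved for all finite rows.*

*Proof.* The set $\{\lambda b\mid\lambda\in\Lambda(F)\}$ is convex, so by separation

$$\inf_{\lambda\in\Lambda(F)}\|\lambda b\|=\sup_{\xi\in B_{E^{**}}}\ \inf_{\lambda\in\Lambda(F)}\sum_i\lambda_it_i=\sup_{\xi\in B_{E^{**}}}\Big(\sum_{i\in F}t_i^+-\sum_{i\in I}t_i^-\Big).$$

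Taking the supremum over $F$ shows that (b) and (c) are equivalent. Since $\lambda b=b$ on $\operatorname{span}\{e_i\}_{i\in F}$, (b) implies that the basis is $L$-norming.

Assume (b), and let $a_{in}$ and $b_n$ be given. Put $\rho:=\limsup\|b_n\|$. By P2 there are finite sets $J_k$ increasing to the union $J$ of the supports of the $b_n$. For each $k$, the weak\* open sets

$$\{b\in E^*\mid\|\lambda b\|<L\rho+1/k\},\qquad\lambda\in\Lambda(J_k),$$

cover $\rho B_{E^*}$. Take a finite subcover, indexed by $\Lambda_k$. It covers all weak\* cluster points of $\{b_n\}$, hence all but finitely many $b_n$. Choose $n_1<n_2<\dots$ so that, for $n\ge n_k$, this subcover covers $b_n$ and $\|\sum_i\lambda_ia_{in}e_i^*\|<1/k$ for all $\lambda\in\Lambda_k$.

For $n_k\le n<n_{k+1}$, pick $\lambda\in\Lambda_k$ with $\|\lambda b_n\|<L\rho+1/k$ and put

$$c_n:=b_n-\lambda b_n+\sum_i\lambda_ia_{in}e_i^* .$$

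For $n<n_1$ put $c_n:=b_n$. Then (2) holds, and $|c_n(e_i)|\le|a_{in}|$ for $i\in J_k\cup(I\setminus J)$ and $n\ge n_k$. A bounded sequence that tends to zero on each $e_i$ is weak\* null, so (a) follows.

For the remaining implications, take any $d_k\in B_{E^*}$ and finite $F_k\subset I$, $k\in\mathbb N$. Let $k(n)$ assume each value infinitely often. We choose a bounded sequence $\{b_n\}$ and increasing finite sets $J_n$ such that

- $b_n(e_i)=d_{k(n)}(e_i)$ for $i\in J_n$;
- $\bigcup_nJ_n$ contains every $F_k$ and the support of every $b_n$.

By P2 we may take $b_n=d_{k(n)}$. If the basis is $r$-norming, we may instead take $b_n\in(r+1)B_Y$. To do so, given $J_n$, approximate $d_{k(n)}$ weak\* from $rB_Y$ and correct the coordinates in $J_n$. Then obtain $J_{n+1}$ by adding $F_n$ and the support of $b_n$ to $J_n$.

Put $a_{in}:=0$ for $i\in J_n$ and $a_{in}:=b_n(e_i)$ otherwise. Each column is eventually zero, and with the second choice of $b_n$ the rows are finite. If (1) holds, then $b_n-c_n=\mu_nd_{k(n)}$, where $\mu_n$ equals $\lambda_{in}$ on $J_n$ and zero elsewhere. For $i\in F_k$ and large $n$ with $k(n)=k$,

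$$(1-\lambda_{in})\,d_k(e_i)=c_n(e_i)\longrightarrow0.$$

So raising $\mu_n$ to 1 on $F_k$ changes $\mu_nd_k$ by a norm null sequence. Consequently

$$\sup_k\inf_{\lambda\in\Lambda(F_k)}\|\lambda d_k\|\le\limsup_n\|c_n-b_n\|<\infty,$$

where finiteness comes from the Banach–Steinhaus theorem. With the first choice of $b_n$, this shows that (a) implies (b). Since $d_k$ and $F_k$ were arbitrary, it also proves the last assertion. ∎

**Remark 1** By (b), Schauder bases are Kronecker systems, which includes Zagrodny's corollary. If $\lambda$ in (b) could be chosen independently of $b$, then $E$ would have the bounded approximation property. The next theorem covers the space of Enflo (1973), where the dependence on $b$ is therefore unavoidable.

**Theorem 3** *Every $r$-norming M-basis of a separable Banach space has an $r$-Kronecker block perturbation. In particular, every separable Banach space has a 1-Kronecker system.*

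*Proof.* The finite-dimensional case is trivial. Let $\{u_i,u_i^*\}_{i=1}^\infty$ be the basis, with $\|u_i\|=1$. For $b\in B_{E^*}$ and $\xi\in B_{E^{**}}$ write

$$\beta_i:=b(u_i),\qquad\xi_i:=\xi(u_i^*),\qquad S_p:=\sum_{i\le p}\beta_i\xi_i .$$

If $\beta_i=0$ for all $i>p$, then $S_p=\xi(b)\le1$. If $\xi_i=0$ for all $i>p$, then $x:=\sum_{i\le p}\xi_iu_i$ agrees with $\xi$ on $Y$, so $\|x\|\le r$ and $S_p=b(x)\le r$. The pairs $(b,\xi)$ with $S_p\ge r+1/p$ form a compact set in the product of the weak\* topologies. Hence for each $p$ there are $p'>p$ and $\delta_p>0$, independent of $b$ and $\xi$, such that

$$S_p\ge r+\frac1p\ \Longrightarrow\ \max_{p<i\le p'}|\beta_i|>\delta_p\ \text{ and }\ \max_{p<i\le p'}|\xi_i|>\delta_p. \tag{3}$$

Keep the first pair of the basis and put $p_1:=1$. Given $p=p_m$, define

$$q_{p+1}:=p',\qquad q_{l+1}:=(q_l)',\qquad G_l:=\{j\mid q_l<j\le q_{l+1}\}\qquad(p<l\le p'),$$

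and let $p_{m+1}:=q_{p'+1}$. The blocks $\{l\}\cup G_l$ partition the integers in $(p_m,p_{m+1}]$. Choose $\eta=\eta_m>0$ such that

$$2\eta\le\delta_p,\qquad 2\eta\sum_{p<l\le p'}\|u_l^*\|\le\frac1p,\qquad\eta\,(\|u_l^*\|+4)\le\delta_p\delta_{q_l}\quad(p<l\le p'). \tag{4}$$

For these $l$ and for $j\in G_l$ put

$$e_l:=u_l,\qquad e_l^*:=u_l^*-\frac1\eta\sum_{j\in G_l}u_j^*,\qquad e_j:=u_l+\eta u_j,\qquad e_j^*:=\frac1\eta u_j^*.$$

This is a block perturbation. We verify (c) of Theorem 2 with $L=r$.

Suppose that $\sum_it_i^-<\infty$. Let $N_l$ be the sum of $t_i^-$ over $\{l\}\cup G_l$, and let $N:=\sum_{p<l\le p'}N_l$. Then $N\to0$ as $m\to\infty$, and we consider only $m$ for which $N\le1$. With $s_j:=\beta_l\xi_j/\eta$ for $j\in G_l$, we have

$$t_l=\beta_l\xi_l-\sum_{j\in G_l}s_j,\qquad t_j=\frac{(\beta_l+\eta\beta_j)\xi_j}{\eta}=s_j+\beta_j\xi_j.$$

In particular, $t_i$ and $\beta_i\xi_i$ have the same sum over each block, and this sum is at least $-N_l$.

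If $|\beta_l|\ge2\eta$, then $s_j=\theta_jt_j$ with $\theta_j=\beta_l/(\beta_l+\eta\beta_j)\in(0,2]$. Therefore

$$0\le\sum_{j\in G_l}|s_j|=\beta_l\xi_l-t_l+2\sum_{j\in G_l}s_j^-\le\beta_l\xi_l+4N_l. \tag{5}$$

If $|\beta_l|<2\eta$, then $|\beta_l\xi_l|\le2\eta\|u_l^*\|$. In both cases $\beta_l\xi_l\ge-4N_l-2\eta\|u_l^*\|$. For $p<k\le p'$, the difference $S_{q_k}-S_p$ consists of the full block sums with $p<l<k$ and the terms $\beta_l\xi_l$ with $k\le l\le p'$. By (4),

$$S_{q_k}\ge S_p-4N-1/p. \tag{6}$$

Suppose that $S_p\ge r+4N+2/p$. By (3) there is $k\in(p,p']$ with $|\beta_k|>\delta_p\ge2\eta$. By (6), and (3) applied to $q_k$, there is $j\in G_k$ with $|\xi_j|>\delta_{q_k}$. Then (4) gives

$$|s_j|>\|u_k^*\|+4\ge\beta_k\xi_k+4N_k,$$

which contradicts (5). Thus $\sum_{i\le p_m}t_i=S_{p_m}<r+4N+2/p_m$. Letting $m\to\infty$ we get $\sum_it_i\le r$. ∎

**Corollary 1** *Every Asplund WCG space has an M-basis such that*

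$$\inf_{\lambda\in\Lambda(F)}\|\lambda b-b\|=0\quad\text{for all } b\in E^*\text{ and all finite } F\subset I. \tag{7}$$

*This basis is 1-Kronecker for every equivalent norm.*

*Proof.* We show by induction on the cardinality $\mathfrak m$ of $I$ that a shrinking M-basis has a block perturbation satisfying (7).

If $I$ is countable, take the 1-Kronecker perturbation given by Theorem 3. For $y\in Y$, enlarge $F$ so that it contains the support of $y$. Then $\lambda b-b=\lambda(b-y)-(b-y)$, so the infimum in (7) is at most $2\|b-y\|$. This is arbitrarily small.

If $I$ is uncountable, enumerate it in type $\mathfrak m$. For $\alpha\le\mathfrak m$, let $J_\alpha$ be the least saturated set containing the first $\alpha$ indices, and let $P_\alpha:=P_{J_\alpha}$. The chain $\{J_\alpha\}$ is continuous, $\|P_\alpha\|\le1$, and $J_\alpha$ has cardinality less than $\mathfrak m$ for $\alpha<\mathfrak m$. The pairs indexed by $J_{\alpha+1}\setminus J_\alpha$ give a shrinking M-basis of $(P_{\alpha+1}-P_\alpha)E$. Perturb each of these bases by the induction hypothesis.

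We claim that $P_\alpha^*b$ is a norm limit of functionals $\lambda b$ with $\lambda\in\Lambda(F\cap J_\alpha)$ supported in $J_\alpha$. At a successor step we add the approximations of $P_\alpha^*b$ and $(P_{\alpha+1}-P_\alpha)^*b$. At a limit step we use that $P_\beta^*b\to P_\alpha^*b$ in norm as $\beta\uparrow\alpha$. This holds for $b\in Y$, and hence for all $b$ by density. The case $\alpha=\mathfrak m$ is (7), which implies (b) of Theorem 2 with $L=1$. ∎

Let $\kappa(E)$ be the infimum of those $L$ for which $E$ has an $L$-Kronecker system under each equivalent norm, with $\inf\emptyset=\infty$. The system may depend on the norm.

**Theorem 4** *Let $E\neq\{0\}$ be a WCG space. Then:*

**a:** *$\kappa(E)=1$ if $E$ is separable or Asplund;*

**b:** *$\kappa(E)=3$ if $E$ is neither, but is the direct sum of a separable space and an Asplund space;*

**c:** *$\kappa(E)=\infty$ in all other cases.*

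*The finite values are attained. The same statements hold with $L$-norming M-bases in place of $L$-Kronecker systems.*

*Proof.* By Theorem 2 it is enough to prove the upper bounds for Kronecker systems and the lower bounds for norming M-bases. Part (a) follows from Theorem 3 and Corollary 1.

*The upper bound in (b).* Fix an equivalent norm and a norm one projection $P$ whose separable range contains the separable summand. The space $\ker P$ is WCG and is isomorphic to a quotient of the Asplund summand. Join a 1-Kronecker system of $PE$ with a basis of $\ker P$ satisfying (7), composing their functionals with $P$ and $\mathrm{Id}-P$ respectively. Choosing $\lambda$ separately on the two parts gives

$$\inf_{\lambda\in\Lambda(F)}\|\lambda b\|\le\|P^*b\|+\|b-P^*b\|\le3\|b\|.$$

*The lower bound in (b).* Take a norm one projection $P$ onto a separable space $X$ with nonseparable dual. Apply Theorem 1 to $X$ with $0<\epsilon<1$. The nonseparable WCG space $\ker P$ has an uncountable M-basis. From it we extract a biorthogonal system $\{z_t,z_t^*\}_{t\in T}$, indexed by an uncountable $T\subset\{0,1\}^{\mathbb N}$, with $\|z_t\|=1$ and $\sup_t\|z_t^*\|<\infty$. Extend each $z_t^*$ by zero on $X$ and put

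$$b_t:=P^*x_t^*+z_t^*,\qquad|||x|||:=\max\Big\{\frac{\|x\|}{12},\ \sup_{t\in T}|b_t(x)|\Big\}.$$

Consider an M-basis that is $L$-norming for this equivalent norm. By P1, $Y|_X$ is spanned by a sequence $\{y_k\}$. Let $h_t\in X^{**}$ be a weak\* cluster point of $\{v_{t|n}\}_n$, and consider the map $t\mapsto(h_t(y_k))_k\in\mathbb R^{\mathbb N}$. Since $\mathbb R^{\mathbb N}$ is second countable, there is $t\in T$ such that every neighbourhood of its image has uncountable preimage. Put $w:=v_\emptyset+2z_t$. Then $|||w|||\ge b_t(w)\ge3-\epsilon$.

Let $y\in Y$ with $|||y|||\le1$, and let $m>1/\epsilon$. There are distinct $t_1,\dots,t_m\in T\setminus\{t\}$ with $|(h_{t_j}-h_t)(y|_X)|<\epsilon$. Hence there are pairwise incomparable initial segments $s\prec t$ and $s_j\prec t_j$ with $|y(v_{s_j}-v_s)|<\epsilon$. Put

$$x:=w-2v_s+\frac2m\sum_{j=1}^mv_{s_j}.$$

Then $\|x\|\le12$. For $u\in T$, the number $b_u(x)$ is within $2\epsilon$ of

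$$1+2z_u^*(z_t)-2[s\prec u]+\frac2m\sum_{j=1}^m[s_j\prec u]\ \in\ \Big\{-1,\ 1,\ 1+\frac2m\Big\}.$$

So $|||x|||\le1+4\epsilon$ and $y(w)\le y(x)+2\epsilon\le1+6\epsilon$. Thus $L\ge(3-\epsilon)/(1+6\epsilon)$, and $\epsilon$ is arbitrary.

*Part (c).* We may assume that $E$ has an $r$-norming M-basis for some $r$, since otherwise there is nothing to prove. For a countable saturated set $J$, the space $\ker P_J$ is not Asplund. Hence $(P_{J'}-P_J)E$ has nonseparable dual for some countable saturated $J'\supset J$. By transfinite induction we obtain $\aleph_1$ projections $R_s$, with $\|R_s\|\le2r$ and $R_sR_{s'}=0$ for $s\ne s'$, whose ranges $X_s$ are separable and have nonseparable duals. We index them by the finite sequences $s$ of countable ordinals.

Fix unit vectors $w_s\in X_s$. The Riesz lemma, applied in the annihilator of $w_s$, gives functionals $b_{s,\alpha}\in2B_{X_s^*}$, $\alpha<\omega_1$, with $b_{s,\alpha}(w_s)=1$ and mutual distances greater than $1/2$. For $n\in\mathbb N$ define the equivalent norm

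$$|||x|||:=\max\Big\{\frac{\|x\|}{n},\ \sup_{\sigma\in\omega_1^n}\Big|\sum_{j=1}^nb_{\sigma|(j-1),\,\sigma_j}\big(R_{\sigma|(j-1)}x\big)\Big|\Big\}. \tag{8}$$

Consider any M-basis that is $L$-norming for (8), and let $Y$ be the span of its functionals. By P1 each $Y|_{X_s}$ is separable. We can therefore choose $\tau_1,\dots,\tau_n$ successively so that, with $s_j:=\tau|(j-1)$, the distance from $b_{s_j,\tau_j}$ to $Y|_{X_{s_j}}$ exceeds $1/5$. The vector $w:=\sum_jw_{s_j}$ satisfies $|||w|||\ge n$.

Let $y\in Y$. The norm of $b_{s_j,\tau_j}$ on $X_{s_j}\cap\ker y$ exceeds $1/5$. So there is $h_j$ in this subspace with $\|h_j\|\le5$ and $b_{s_j,\tau_j}(h_j)=1$. Put $x:=\sum_j(w_{s_j}-h_j)$, so that $\|x\|\le6n$.

For this $x$, the $j$-th term of the sum in (8) vanishes if $\sigma|j=\tau|j$, and also if $\sigma|(j-1)\ne s_j$. At most one term remains, and its modulus is at most 12. Hence $y(w)=y(x)\le12\,|||y|||$. This gives $L\ge n/12$, and $n$ is arbitrary. ∎

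For instance, $\kappa(C[0,1]\oplus\ell_2(\omega_1))=3$. Theorems 3 and 4 might suggest that a WCG space has a Kronecker system whenever it has a norming M-basis. This is false.

**Theorem 5** *There is a WCG space which has a 1-norming M-basis but no Kronecker system. For each of its norming M-bases, (1) already fails for some finite rows.*

*Proof.* Let $\Gamma_n$ be the set of sequences in $[0,1]$ of length $0,\dots,2n-1$. Let $E_n$ be the $c_0$-sum of copies $X_s$ of $C[0,1]$, $s\in\Gamma_n$. Write $t^{(m)}:=2^{-m}\lfloor2^mt\rfloor$. For $\sigma\in[0,1]^{2n-1}$ and $m\in\mathbb N$ put

$$\psi_{\sigma,m}(x):=\sum_{j=1}^n\Big[x_{\sigma|(2j-2)}\big(\sigma_{2j-1}^{(m)}\big)+x_{\sigma|(2j-1)}(2^{-m})-x_{\sigma|(2j-1)}(0)\Big]. \tag{9}$$

Give $E_n$ the equivalent norm

$$\|x\|:=\max\Big\{\sup_s\|x_s\|_\infty,\ \sup_{\sigma,m}|\psi_{\sigma,m}(x)|\Big\},$$

and let $E$ be the $c_0$-sum of the spaces $E_n$.

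For fixed $n$ and $g\in C[0,1]$, the copies of $g$ in the spaces $X_s$ form, together with 0, a weakly compact set. Countably many such sets generate $E$, so $E$ is WCG. The Faber–Schauder bases of all the summands form an M-basis of $E$. Its functionals span the evaluations at dyadic points, so this span contains every $\psi_{\sigma,m}$. Hence the basis is 1-norming.

By Theorem 2 it remains to show that no M-basis $\{e_i,e_i^*\}$ of $E$ satisfies (b) of that theorem, whatever $L$ is. Suppose that one does, and fix $n>L$. For $s\in\Gamma_n$, let $I_s$ be the set of those $i$ for which $e_i$ has a nonzero component in $X_s$ or $e_i^*$ is nonzero on $X_s$. Each $I_s$ is countable, by P1 and by P2 applied to the dyadic evaluations. Each $i$ belongs to only countably many $I_s$, because elements of a $c_0$-sum and of its dual have countably many nonzero components. Thus each $I_s$ meets only countably many of the others.

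Avoiding countably many values at each step, choose $\tau\in[0,1]^{2n-1}$ such that

- the sets $I_{\tau|k}$, $0\le k<2n$, are pairwise disjoint;
- $\tau_k$ is not an atom of any of the measures $e_i^*|_{X_{\tau|(k-1)}}$, $1\le k<2n$.

Write $s_j:=\tau|(2j-2)$, $s_j':=\tau|(2j-1)$ and $t_j:=\tau_{2j-1}$. Regard functionals on $E_n$ as functionals on $E$. The weak\* limit of $\psi_{\tau,m}$ as $m\to\infty$ is

$$b(x)=\sum_{j=1}^nx_{s_j}(t_j),$$

so $\|b\|\le1$. Let $w\in E_n$ have the constant function 1 in each $X_{s_j}$ and zero elsewhere. Then $b(w)=n$.

Let $y=\lambda b$, where $\lambda$ is finitely supported. We claim that $y(w)\le\|y\|$. The support of $b$ lies in $\bigcup_jI_{s_j}$, so $y$ vanishes on every $X_{s_j'}$. Moreover, $y|_{X_{s_j}}$ has no atom at $t_j$.

Take continuous $g_j:[0,1]\to[0,1]$ vanishing at $t_j$ and equal to 1 outside a small neighbourhood of $t_j$. Since $g_j(t_j^{(m)})\to0$, there is a continuous $h_j:[0,1]\to[0,1]$ with $h_j(0)=0$ and $h_j(2^{-m})=g_j(t_j^{(m)})$ for all $m$. Let $x$ have the components $g_j$ at $s_j$ and $-h_j$ at $s_j'$, and zero elsewhere.

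The $j$-th bracket in (9) vanishes if $\sigma|(2j-1)=s_j'$, by cancellation. It also vanishes if $\sigma|(2j-2)\ne s_j$. At most one bracket remains, and it lies in $[0,1]$. Thus $\|x\|\le1$. As the neighbourhoods shrink, $y(x)\to y(w)$, which proves the claim.

By (b) of Theorem 2, $b$ is the weak\* limit of a bounded net of such $y$ with $\limsup\|y\|\le L$. Hence $n=b(w)\le L$, a contradiction. ∎

**Remark 2** The $c_0$-sum of $\aleph_1$ copies of $C[0,1]$ falls under (c) of Theorem 4, yet its Faber–Schauder bases form a Kronecker system. So class (c) contains spaces with and without Kronecker systems, and we do not characterize the former. Theorem 5 also leaves open what happens for finite rows and M-bases that are not norming.

## 4. Kronecker systems and weak\* approximation of subgradients

Zagrodny (2007) obtains weak\* null subgradients from the inequality $f_n+Md_Q+\epsilon_n\ge0$, where $d_Q$ is the distance from a weakly compact set generating $E$. We now show that, for sums of functions of single coordinates, the Kronecker property decides whether the norm may be used in place of $d_Q$, given a condition on the coordinate axes. Consider

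$$f_n(x)=\sum_{i\in I_n}\varphi_{in}\big(e_i^*(x)\big), \tag{10}$$

where $I_n\subset I$ is finite and each $\varphi_{in}:\mathbb R\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous, with $\varphi_{in}(0)=0$.

**Theorem 6** *A norming M-basis of a WCG space is a Kronecker system if and only if the following holds. Whenever functions of the form (10) satisfy*

**i:** *$f_n+M\|\cdot\|+\epsilon_n\ge0$ for some $M\ge0$ and some $\epsilon_n\to0$;*

**ii:** *$\inf_{|t|\le1}f_n(te_i)\to0$ for every $i\in I$,*

*there are $x_n\to0$ and $x_n^*\in\partial f_n(x_n)$ such that $f_n(x_n)\to0$ and $x_n^*\stackrel{weak^*}{\longrightarrow}0$.*

*Proof.* Let the basis be a Kronecker system, and put $\varphi_{in}:=0$ for $i\notin I_n$. The Fenchel conjugates $\varphi_{in}^*$ are nonnegative, and

$$f_n^*(c)=\sum_{i\in I}\varphi_{in}^*\big(c(e_i)\big)\qquad(c\in E^*). \tag{11}$$

Indeed, testing on finitely supported vectors gives "$\ge$". If the right-hand side is finite, then $c=\sum_{i\in I_n}c(e_i)e_i^*$, and the Fenchel inequality gives "$\le$".

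By (i) there are $b_n$ with $\|b_n\|\le M$ and $f_n^*(b_n)\le\epsilon_n$. In particular, $b_n$ is supported in $I_n$. Put $\delta_{in}:=-\inf_{|t|\le1}\varphi_{in}(t)$, so that $\delta_{in}\to0$ for each $i$ by (ii). Convexity gives $\varphi_{in}(t)+\delta_{in}|t|+\delta_{in}\ge0$ on $\mathbb R$. Hence there are reals $\alpha_{in}$ with $|\alpha_{in}|\le\delta_{in}$ and $\varphi_{in}^*(\alpha_{in})\le\delta_{in}$.

Let finite sets $J_n$ increase to $\bigcup_kI_k$ so slowly that $\sum_{i\in J_n}\delta_{in}\to0$. Put $a_{in}:=\alpha_{in}$ for $i\in J_n$ and $a_{in}:=b_n(e_i)$ otherwise. The columns of this array tend to zero, so there are $c_n$ as in (1). By (11) and the convexity and nonnegativity of $\varphi_{in}^*$,

$$f_n^*(c_n)\le\epsilon_n':=\epsilon_n+\sum_{i\in J_n}\delta_{in}\longrightarrow0.$$

The Brøndsted–Rockafellar theorem yields $x_n\to0$ and $x_n^*\in\partial f_n(x_n)$ with $\|x_n^*-c_n\|\to0$. Thus $\{x_n^*\}$ is weak\* null. The inequalities $c_n(x_n)-\epsilon_n'\le f_n(x_n)\le x_n^*(x_n)$ give $f_n(x_n)\to0$.

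Conversely, let $a_{in}$ and $b_n$ be finite rows as in the definition of a Kronecker system, and put $\varphi_{in}(t):=\max\{a_{in}t,\,b_n(e_i)t\}$. Then $f_n\ge b_n$ and $f_n(te_i)\ge a_{in}t$, so (i) and (ii) hold. Since $f_n$ is sublinear, each of its subgradients $x_n^*$ satisfies $x_n^*\le f_n$. Evaluating at $\pm e_i$ shows that $x_n^*(e_i)$ lies between $a_{in}$ and $b_n(e_i)$. So (1) can be achieved for all finite rows, and the last assertion of Theorem 2 completes the proof. ∎

**Remark 3** Condition (ii) holds whenever $f_n$ Mosco converges to a function $f$ with $f(0)=0$ and $0\in\partial f(0)$. Conditions (i) and (ii) are both necessary for the conclusion, by the subgradient inequality and the Banach–Steinhaus theorem. Theorem 6 does not assert uniform convergence of $x_n^*$ on a prescribed weakly compact set. It is this stronger property that fails in Example 1 of Zagrodny (2007), where the subgradients are the weak\* null unit vectors of $c_0^*$.
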